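\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\title{A system of Schr\"odinger's problems without anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the system of Schr\"odinger's problems of Mikami and Feng, the second block of coordinates is steered with advance knowledge of where the first block will end. We ask what this foresight is worth. Without it, one obtains the variational problem for the Knothe--Rosenblatt process. For two blocks and a Brownian reference process, we prove that its value is comparable, up to a moment term, to the Mikami--Feng value plus an explicit Besov-type integral of Wasserstein distances between mixtures of the conditional distributions of the target. No regularity, positivity or support condition is imposed on these conditional distributions. This gives a necessary and sufficient condition for the Knothe--Rosenblatt process to exist. The smoothness it requires ranges from one derivative in $L^2$ to two derivatives in $L^1$, according to how the target density vanishes. In particular, the process can fail to exist for a $C^2$ density for which the Mikami--Feng problem is finite.
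\end{abstract}

\section{Introduction}\label{sec:1}

For $m,n\ge1$, write a point of $\R^{m+n}$ as $(y,z)$, with $y\in\R^m$ and $z\in\R^n$. Let $\mu,\nu$ be Borel probability measures on $\R^{m+n}$, let $\mu_1,\nu_1$ be their $y$-marginals, and write
\[
\nu(dy\,dz)=\nu_1(dy)\nu_y(dz).
\]
The Knothe--Rosenblatt rearrangement carries $\mu$ to $\nu$ by first transporting $\mu_1$ to $\nu_1$ and then transporting the conditional distributions. It has two stochastic analogs, which share their first step.

Let $g_t$ be the centered Gaussian density with covariance $tI$, in any dimension. Let $H$ denote relative entropy and $W_2$ the quadratic Wasserstein distance. Put $\cS(\rho):=\int\rho\log\rho$ if the probability measure $\rho$ has a density, and $\cS(\rho):=\infty$ otherwise. The first step is classical.

\begin{theorem}[see \cite{F88,J74,J75,Leo}]\label{thm:h}
Suppose that $\mu_1,\nu_1$ have finite second moments, that $\nu_1$ has a positive density $f$, and that $\cS(\nu_1)<\infty$. Then there is a function $h_1>0$ such that $f=h_1a(1,\cdot)$, where
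\[
h(t,y):=\int g_{1-t}(x-y)h_1(x)dx,\qquad
a(t,y):=\int g_t(y-x)\frac{\mu_1(dx)}{h(0,x)}.
\]
Let $Q$ have density $h_1(Y(1))/h(0,Y(0))$ with respect to Wiener measure started from $\mu_1$. Under $Q$, the process $Y$ has endpoint marginals $\mu_1,\nu_1$ and
\begin{equation}\label{eq:Y}
dY(t)=\nabla\log h(t,Y(t))dt+dB_1(t)
\end{equation}
for a Brownian motion $B_1$. Among laws with these marginals, $Q$ minimizes the entropy relative to that Wiener measure. The minimum is
$V_1:=\frac12E\int_0^1|\nabla\log h(t,Y(t))|^2dt<\infty$.
\end{theorem}

For the Brownian kernel, the second step of Mikami and Feng \cite{MF} is as follows. Let
\[
\bar\pi(dy_0\,dz_0\,dy):=\mu(dy_0\,dz_0)\frac{h_1(y)}{h(0,y_0)}g_1(y-y_0)dy,
\]
and let
\begin{equation}\label{eq:V2}
V_2:=\inf_\pi H\bigl(\pi\parallel\bar\pi(dy_0\,dz_0\,dy)g_1(z-z_0)dz\bigr),
\end{equation}
where $\pi$ has $(y_0,z_0,y)$-marginal $\bar\pi$ and $(y,z)$-marginal $\nu$. When $\nu$ and $\nu_1$ have continuous densities, they solve the corresponding functional equation for a function $h_2(y,z)$, which gives the minimizer if $V_2<\infty$. In the associated Bernstein process \cite[Example 2.2]{MF}, the second block is an $h$-path process for $h_2(Y(1),\cdot)$. It therefore uses $Y(1)$ from time $0$ on.

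The second step of Mikami \cite{M10,M12} allows no such anticipation. Call a continuous adapted process $(Y,Z)$, on a space with a filtration $(\mathcal F_t)$, \emph{admissible} if it has endpoint marginals $\mu,\nu$, if $Y$ has law $Q$ and satisfies \eqref{eq:Y}, and if
\[
dZ(t)=u(t)dt+dB_2(t),
\]
where $(B_1,B_2)$ is an $(\mathcal F_t)$-Brownian motion and $u$ is progressively measurable. Let
\begin{equation}\label{eq:VKR}
V^{KR}:=\inf\Bigl\{\frac12E\int_0^1|u(t)|^2dt:(Y,Z)\hbox{ is admissible}\Bigr\}.
\end{equation}
A minimizer with finite value is a \emph{Knothe--Rosenblatt process}.

In this paper we ask what has to be added to $V_2$ when the knowledge of $Y(1)$ is withdrawn. Let $\ell(y):=(1+|y|)^{-1}$ and
\begin{align}
b(y,v)&:=W_2^2\Bigl(\frac{\nu_y+3\nu_{y+2v}}4,\ \frac{3\nu_{y+v}+\nu_{y+3v}}4\Bigr),\notag\\
\cB&:=\int_{\R^m}\nu_1(dy)\int_{|v|\le\ell(y)}b(y,v)\frac{dv}{|v|^{m+2}}.\label{eq:B}
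\end{align}
We prove that $V^{KR}$ is comparable to $V_2+\cB$, up to a moment term. Up to sign and normalization, the two measures in $b$ are the even and odd parts of the third difference
\[
\Delta_v^3\nu_y:=\nu_{y+3v}-3\nu_{y+2v}+3\nu_{y+v}-\nu_y,
\]
so $\cB$ is a nonlinear Besov functional of $y\mapsto\nu_y$.

The Knothe--Rosenblatt process was characterized in \cite{M12} as a limit of minimizers of problems with a small parameter. According to \cite{MF}, examples were known but no existence theorem was. A related problem with triangular drifts is used in \cite{WL}, where the existence of a minimizer is part of the definition. The closest criterion that we know is due to Biagini and \v Zitkovi\'c \cite{BZ}. When all martingales are continuous, they show that an integrable \emph{random variable} is the time integral of an adapted process of finite energy if and only if the martingale $N$ that it closes satisfies $E\int_0^1(1-t)^{-1}d\langle N\rangle_t<\infty$. In \eqref{eq:VKR} only a joint \emph{law} is prescribed, and the difficulty is to decide whether any random variable with that law can be reached. Our theorem is also a nonlinear counterpart of the classical fact that $H^1$ is the trace space for the heat equation with an $L^2$ source.

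Section \ref{sec:2} contains the theorem and three examples. The lemmas are in section \ref{sec:3}, and section \ref{sec:4} completes the proofs. The examples and Lemma \ref{lm:h} are verified in the Appendix.

\section{Main result}\label{sec:2}

Our assumptions concern only moments and the first marginal.

\medskip\noindent
(A0) $\int(e^{c|y|^2}+|z|^2)\mu(dy\,dz)<\infty$ for some $c>0$, and
\[
\cM:=\int(1+|y|)^2(1+|z|^2)\nu(dy\,dz)<\infty.
\]

\noindent
(A1) $\nu_1$ has a density $f$ such that $\log f+U$ is bounded, for some $U\in C^1(\R^m)$ with $\sup_y\ell(y)|\nabla U(y)|<\infty$.

\medskip
For instance, (A1) holds for nondegenerate Gaussian distributions and their finite mixtures, and it is preserved when $\log f$ is perturbed by a bounded measurable function. Theorem \ref{thm:h} applies under (A0)--(A1). The following preliminary facts come from standard entropy arguments.

\begin{proposition}\label{pp}
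Suppose that (A0)--(A1) hold. Then $\cS(\nu)-V_1\le V_2\le V^{KR}$, and $V_2$ is finite if and only if $\cS(\nu)$ is. If $V^{KR}$ is finite, then it has a minimizer, which is unique in law.
\end{proposition}

\begin{theorem}\label{thm}
Suppose that (A0)--(A1) hold. Then there is a constant $C$, depending only on $m,n,\mu$ and $\nu_1$, such that
\begin{equation}\label{eq:main}
C^{-1}(V_2+\cB+\cM)\le V^{KR}+\cM\le C(V_2+\cB+\cM).
\end{equation}
In particular, the Knothe--Rosenblatt process from $\mu$ to $\nu$ exists if and only if
\[
\cS(\nu)<\infty\quad\hbox{and}\quad\cB<\infty.
\]
\end{theorem}

\begin{remark}
The criterion does not involve $\mu$. For a system with more than two blocks, the theorem settles the second step. We make no claim about the later steps, at which the preceding blocks need not form an $h$-path process.
\end{remark}

We assume (A0)--(A1) in the examples. When the conditional densities do not degenerate, the criterion is Sobolev regularity of the distribution function that defines the Knothe--Rosenblatt rearrangement.

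\begin{example}\label{ex1}
Let $n=1$. Suppose that each $\nu_y$ is supported on $[0,1]$ and has a density there between two fixed positive constants. Put $F(z|y):=\nu_y([0,z])$. Then the Knothe--Rosenblatt process exists if and only if $F$ has a weak gradient in $y$ with
\[
\int_{\R^m}\int_0^1|\nabla_yF(z|y)|^2dz\,\nu_1(dy)<\infty.
\]
\end{example}

When mass has to cross a zero of the density, more derivatives are needed.

\begin{example}\label{ex2}
Let $\nu_y=(1-p(y))\eta_0+p(y)\eta_1$, where $p:\R^m\to[1/4,3/4]$ is measurable and $\eta_0,\eta_1$ have bounded, compactly supported densities. Consider two cases.
\begin{enumerate}
\item[(i)] $n=1$, $\eta_1(dz)=\gamma z^{\gamma-1}1_{[0,1]}(z)dz$ with $\gamma\ge1$, $\gamma\ne2$, and $\eta_0$ is the reflection of $\eta_1$ in the origin. Put $q:=\min(2,1+2/\gamma)$.
\item[(ii)] The supports of $\eta_0$ and $\eta_1$ are disjoint. Put $q:=1$.
\end{enumerate}
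Then the Knothe--Rosenblatt process exists if and only if
\begin{equation}\label{eq:besov}
\int\nu_1(dy)\int_{|v|\le\ell(y)}|\Delta_v^3p(y)|^q\frac{dv}{|v|^{m+2}}<\infty.
\end{equation}
If $p-1/2$ has compact support, this says that $p-1/2$ belongs to the Besov space $B^{2/q}_{q,q}(\R^m)$. Every $q\in[1,2]$ occurs.
\end{example}

If nothing is assumed about the zeros, the threshold on the H\"older scale is exactly two derivatives.

\begin{example}\label{ex3}
Suppose that the measures $\nu_y=f(z|y)dz$ are supported in one compact set. If $\sup_z\|f(z|\cdot)\|_{C^{2,\eps}(\R^m)}<\infty$ for some $\eps\in(0,1)$, then the Knothe--Rosenblatt process exists. On the other hand, there is such a $\nu$ on $\R^2$, with $\nu_1$ Gaussian and $f(\cdot|\cdot)\in C_b^2(\R^2)$, for which $V_2<\infty$ and $V^{KR}=\infty$.
\end{example}

\section{Lemmas}\label{sec:3}

From now on, (A0)--(A1) are in force. The letter $C$ denotes constants that may change from one occurrence to the next. They may depend on $m,n,\mu,\nu_1$ and on fixed numerical parameters, but never on $(\nu_y)$. Let
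\begin{gather*}
w:=e^{-U},\qquad M(y):=1+\int|z|^2\nu_y(dz),\\
t_k:=1-4^{-k},\qquad\tau_k:=t_k-t_{k-1}=3\cdot4^{-k},\qquad
\Omega_k:=\{y:2^{-k}\le\ell(y)\}.
\end{gather*}
Let $j(y)$ be the least $j\ge1$ with $y\in\Omega_j$, so that $\ell(y)/2\le2^{-j(y)}\le\ell(y)$. The first lemma says that $Y$ behaves like Brownian motion below the scale $\ell$.

\begin{lemma}\label{lm:h}
(i) $|\partial_t^i\nabla^ja(t,y)|\le C\ell(y)^{-2i-j}a(t,y)$ for $t\in[1/2,1]$ and $2i+j\le3$.

(ii) There is $k_0\ge2$ such that, for $k\ge k_0$ and $y\in\Omega_k$, the density of $Y(t_k)$ at $y$ is at most $Cw(y)$, and the conditional densities of $Y(t_{k-1})$ and of $Y(t_{k+1})$ given $Y(t_k)=y$ are at most $Cg_{2\tau_k}(\cdot-y)$.
\end{lemma}

We next set up a way of taking linear combinations of Wasserstein estimates. Measures on $\R^n$ are finite, have finite second moments, and are nonnegative unless called signed. Write $\|\alpha\|$ for the mass of $\alpha$. For two measures of equal mass, $W_2^2$ is the minimal quadratic transport cost. Let
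\[
T(\alpha,\beta):=\inf\{W_2^2(\alpha,\sigma):\sigma\le\beta,\ \|\sigma\|=\|\alpha\|\}
\]
be the cost of moving $\alpha$ into $\beta$, with $\inf\emptyset=\infty$. By adding, restricting and gluing plans, one sees that $T$ is sublinear in $(\alpha,\beta)$, increasing in $\alpha$ and decreasing in $\beta$, and that $\sqrt T$ satisfies the triangle inequality. Splitting a plan according to its source gives
\begin{equation}\label{eq:split1}
T(\alpha_1,\beta)+T(\alpha_2,\beta)\le T(\alpha_1+\alpha_2,\beta).
\end{equation}
Splitting it according to its target gives a decomposition $\alpha=\alpha_1+\alpha_2$ with
\begin{equation}\label{eq:split2}
T(\alpha_1,\beta_1)+T(\alpha_2,\beta_2)\le T(\alpha,\beta_1+\beta_2).
\end{equation}
For a signed measure $\xi$ of total mass zero and a measure $\lambda$, let
\[
[\xi]_\lambda:=\inf\{W_2^2(\alpha,\beta)+T(\alpha+\beta,\lambda):\alpha-\beta=\xi\}.
\]
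Thus $\lambda$ is a reservoir of mass that may be used to realize $\xi$ by a transport. Finite infima above are attained, by compactness, and minimizers can be selected measurably in parameters. The quantity $[\xi]_\lambda$ is even in $\xi$ and decreasing in $\lambda$. For a signed measure $\theta$ on a parameter space,
\begin{gather}
\Bigl[\int\xi_x\theta(dx)\Bigr]_{\int\lambda_x|\theta|(dx)}\le\int[\xi_x]_{\lambda_x}|\theta|(dx),\label{eq:sub}\\
[\xi]_{\lambda'}\le2[\xi]_\lambda+2T(\lambda,\lambda').\label{eq:change}
\end{gather}

The next lemma shrinks or removes the reservoir. The geometric iteration in (ii) is a known device; compare \cite{GHO}.

\begin{lemma}\label{lm:T}
(i) If $\alpha\le\beta+\xi$ and $N\ge1$ is an integer, then $T(\alpha,\beta+\lambda/N)\le2N[\xi]_\lambda$.

(ii) If $\|\alpha\|=\|\beta\|$ and $L>0$, then $W_2^2(\alpha,\beta)\le C_L[\alpha-\beta]_{L\beta}$.
\end{lemma}

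\begin{proof}
(i) Let $\xi=\alpha'-\beta'$. Since $\alpha+\beta'\le\beta+\alpha'$, we have $T(\alpha+\beta',\beta+\beta')\le W_2^2(\alpha',\beta')$. Hence the measures $\gamma_i:=((N-i)\alpha+i\beta+\beta')/N$ satisfy $T(\gamma_i,\gamma_{i+1})\le W_2^2(\alpha',\beta')/N$. By the triangle inequality,
\[
T(\alpha,\beta+\beta'/N)\le T(\gamma_0,\gamma_N)\le NW_2^2(\alpha',\beta').
\]
Now move $\beta'/N$ into $\lambda/N$, at cost at most $T(\alpha'+\beta',\lambda)/N$.

(ii) Let $\alpha-\beta=\alpha'-\beta'$, and take $\sigma\le L\beta$ with $W_2^2(\beta',\sigma)\le T(\alpha'+\beta',L\beta)$. Then
\[
r:=W_2(\alpha+L\beta,\beta+L\beta)\le W_2(\alpha+\sigma,\beta+\sigma)\le W_2(\alpha',\beta')+2W_2(\beta',\sigma).
\]
Put $s:=L/(L+1)$ and $\gamma_i:=s^i\beta+(1-s^i)\alpha$. Then $W_2^2(\gamma_i,\gamma_{i+1})\le s^ir^2$ and $\gamma_i\to\alpha$. Hence $W_2(\beta,\alpha)\le r/(1-\sqrt s)$.
\end{proof}

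Let
\[
\fm(dy\,dv):=w(y)|v|^{-m-2}dy\,dv,\qquad\cD_c:=\{(y,v):|v|\le c\ell(y)\}.
\]
Then $\cB$ is comparable to $\int_{\cD_1}b\,d\fm$. By (A1), if $|y'-y|\le c\ell(y)$, the ratios $\ell(y')/\ell(y)$ and $w(y')/w(y)$ are bounded above and below, and they tend to $1$ uniformly as $c\to0$. We use this whenever we substitute $y'=y+iv$. In particular, for fixed $i$ and $0<c<c'$,
\begin{equation}\label{eq:shell}
\int_{\cD_{c'}\setminus\cD_c}M(y+iv)\,d\fm\le C\cM.
\end{equation}
Define
\begin{align*}
D(y,v)&:=T(\nu_{y+v}+\nu_{y-v},4\nu_y),\qquad
\kappa(v,x):=\frac{|v|^3}{(|v|+|x|)^{m+3}},\\
\Lambda(y,v)&:=\sum_{i=0}^3\nu_{y+iv}+\int_{|x|\le\ell(y)}\nu_{y+x}\,\kappa(v,x)dx.
\end{align*}
Note that $\|\Lambda\|\le C$. Both $b$ and $D$ are bounded by $C\sum_{|i|\le3}M(y+iv)$. By \eqref{eq:shell}, changing $c$ changes their integrals over $\cD_c$ by at most $C\cM$.

The following lemma is the main point of the paper. It shows that control of third differences forces neighboring conditional distributions to dominate one another, after an inexpensive transport. This is why Theorem \ref{thm} needs no lower bound on densities. It resembles Glaeser's inequality \cite{G}, in which nonnegativity and smoothness restrict the growth of a function away from its zeros.

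\begin{lemma}\label{lm:core}
Fix $L,c_0,c>0$ and put $\Gamma(y,v):=[\Delta_v^3\nu_y]_{L\Lambda(y,v)}$. Then
\[
\int_{\cD_c}(D+b)\,d\fm\le C\Bigl(\cM+\int_{\cD_{c_0}}\Gamma\,d\fm\Bigr).
\]
\end{lemma}

\begin{proof}
For $r>0$, let
\[
\omega_r(v):=\min(|v|^{-m-2},r|v|^{-1/2}),\qquad
X_r:=\int_{\cD_1}D(y,v)w(y)\omega_r(v)dy\,dv.
\]
Then $X_r<\infty$. Treating the two powers in $\omega_r$ separately, we get by scaling
\begin{equation}\label{eq:omega}
N^{-m}\omega_r(v/N)\le N^2\omega_r(v)\quad(N\ge1),\qquad
\int\kappa(v,x)\omega_r(v)dv\le C\omega_r(x).
\end{equation}
No constant below depends on $r$. For integers $|i|,|j|\le20$, put $\Lambda^i:=\Lambda(y+iv,v)$ and $G_{ij}:=T(\Lambda^i,4\|\Lambda^i\|\nu_{y+jv})$. Since $T$ is sublinear and $\kappa(v,x)\le C\kappa(v,x+(i-j)v)$, we have on $\cD_1$, with $y':=y+jv$,
\[
G_{ij}\le\sum_{l=0}^3D(y',(i+l-j)v)+C\int_{|x|\le C\ell(y')}D(y',x)\kappa(v,x)dx.
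\]
Here $D$ is even in its second argument and $D(y',0)=0$. Thus \eqref{eq:shell} and \eqref{eq:omega} give
\begin{equation}\label{eq:G}
\int_{\cD_1}G_{ij}\,w\,\omega_r\,dy\,dv\le C(X_r+\cM).
\end{equation}

We now compare the scales $v$ and $20v$. Write
\begin{gather*}
\nu^i:=\nu_{y+iv},\qquad d^i:=\nu^{i+1}-2\nu^i+\nu^{i-1},\qquad
\sigma:=\frac{\nu^{20}+\nu^{-20}}{400},\\
\bar\Lambda:=\sum_{|i|\le20}\Lambda^i,\qquad
\bar\Gamma:=\sum_{|i|\le20}\Gamma(y+iv,v),\qquad
G_\pm:=\sum_{|i|\le20}G_{i,\pm1}.
\end{gather*}
We have $\sigma-\nu^0/200=\sum_{|i|<20}(20-|i|)d^i/400$, and these coefficients add up to $1$. Also $d^{i+1}-d^i=\Delta_v^3\nu_{y+(i-1)v}$. Hence \eqref{eq:sub} shows that
\[
\xi_j:=d^j-\sigma+\nu^0/200\quad\hbox{satisfies}\quad
[\xi_j]_{C\bar\Lambda}\le C\bar\Gamma,\qquad j=0,\pm1.
\]
By the definition of $\xi_j$,
\[
\sigma\le\nu^1+\nu^{-1}-\xi_0,\qquad
\nu^0+\nu^{\pm2}\le2\nu^{\pm1}+\sigma+\xi_{\pm1}.
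\]
Let $\eps>0$. Apply Lemma \ref{lm:T}(i) to these inequalities, and then apply \eqref{eq:split2} to the first result. We obtain a decomposition $\sigma=\sigma_++\sigma_-$ with
\begin{equation}\label{eq:two}
T(\sigma_\pm,\nu^{\pm1}+\eps\bar\Lambda)\le C_\eps\bar\Gamma,\qquad
T(\nu^0+\nu^{\pm2},2\nu^{\pm1}+\sigma+\eps\bar\Lambda)\le C_\eps\bar\Gamma.
\end{equation}
Take $\eps$ so small that $8\eps\sup\|\bar\Lambda\|\le0.96$. For each sign, make the four moves
\begin{align*}
\nu^0+\nu^{\pm2}&\longrightarrow2\nu^{\pm1}+\sigma+\eps\bar\Lambda
\longrightarrow3\nu^{\pm1}+\sigma_\mp+2\eps\bar\Lambda\\
&\longrightarrow3\nu^{\pm1}+\nu^0/100+2\eps\bar\Lambda\longrightarrow4\nu^{\pm1}.
\end{align*}
The costs of the first two are bounded in \eqref{eq:two}. The fourth costs at most $D(y\pm v,v)/100+2\eps G_\pm$. The third costs at most $T(\sigma_\mp,\nu^0/100)$, and by \eqref{eq:split1} the two signs \emph{together} pay only
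\[
T(\sigma_+,\nu^0/100)+T(\sigma_-,\nu^0/100)\le20^{-2}D(y,20v).
\]
Use the triangle inequality and $(\sum_{i=1}^4a_i)^2\le9(a_1^2+a_2^2+a_4^2)+\frac32a_3^2$, and add the results for the two signs. This gives
\[
0.91\{D(y+v,v)+D(y-v,v)\}\le\tfrac32\,20^{-2}D(y,20v)+18\eps(G_++G_-)+C_\eps\bar\Gamma.
\]
Choose $c_1\le1/20$ so small that, on $\cD_{c_1}$, we have $w(y)\ge0.9\,w(y\pm v)$ and $(y+iv,v)\in\cD_{c_0}$ for $|i|\le20$. Integrate the last inequality over $\cD_{c_1}$ against $w\omega_r$. By \eqref{eq:shell}--\eqref{eq:G},
\[
1.6X_r\le1.5X_r+C\eps X_r+C_\eps\Bigl(\cM+\int_{\cD_{c_0}}\Gamma\,d\fm\Bigr),
\]
where $C$ does not depend on $\eps$. Fix $\eps$ with $C\eps\le0.05$ and let $r\to\infty$. This proves the estimate for $D$.

Finally, Lemma \ref{lm:T}(ii) with $\beta=\nu^0+3\nu^2\ge\nu^0$, together with \eqref{eq:change}, gives $b\le C(\Gamma+G_{00})$. The estimate for $b$ follows from \eqref{eq:G} and \eqref{eq:shell}.
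\end{proof}

\begin{lemma}\label{lm:nec}
There is a constant $L$ such that, for every admissible process,
\[
\int_{\cD_{1/12}}[\Delta_v^3\nu_y]_{L\Lambda(y,v)}\,d\fm\le C\Bigl(\cM+E\int_0^1|u|^2dt\Bigr).
\]
\end{lemma}

\begin{proof}
We may suppose that the energy is finite. The drift in \eqref{eq:Y} is smooth for $0<t<1$. Hence, for $t>0$, the path of $Y$ after $t$ is determined by $Y(t)$ and the later increments of $B_1$. Therefore
\begin{equation}\label{eq:markov}
Y\hbox{ is Markov with respect to }\mathcal G_t:=\mathcal F_t\vee\sigma(B_2(s):s\le1),\quad t>0.
\end{equation}
For $k\ge1$, let
\begin{gather*}
\zeta_k:=Z(1)-\int_{t_k}^1u\,dt,\qquad
e_k(y):=E\Bigl[\Bigl(\int_{t_k}^1|u|dt\Bigr)^2\Bigm|Y(1)=y\Bigr],\\
q_k(y):=\frac{g_{4^{-k}}(y-Y(t_k))}{h(t_k,Y(t_k))\,a(1,y)}.
\end{gather*}
The variable $\zeta_k$ is $\mathcal G_{t_k}$-measurable. By Hardy's inequality,
\begin{equation}\label{eq:hardy}
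\sum_k4^k\int e_kw\,dy\le CE\int_0^1|u|^2dt.
\end{equation}
By \eqref{eq:markov}, $q_k(y)\nu_1(dy)$ is the conditional law of $Y(1)$ given $\mathcal G_{t_k}$, and $(q_k(y))_k$ is a martingale with mean $1$ for each $y$. Thus
\[
\rho_y^k:=E[q_k(y)\delta_{\zeta_k}]=E[q_{k+1}(y)\delta_{\zeta_k}]
\]
is the law of $\zeta_k$ given $Y(1)=y$. In particular, $W_2^2(\rho_y^k,\nu_y)\le e_k(y)$ a.e.

Let $A_k\phi(y)$ be the average of $\phi$ over the ball with center $y$ and radius $2^{-k}$. If $6|v|\le2^{-k}\le\ell(y)$, we claim that
\begin{equation}\label{eq:harnack}
|\Delta_v^3q_{k+1}(y)|\le\eps_kA_kq_{k+1}(y),\qquad\eps_k:=C(2^k|v|)^3.
\end{equation}
Indeed, $q_{k+1}(y+2^{-k}x)=q_{k+1}(y)e^{p\cdot x}\varphi(x)$, where $p=2^{k+2}(Y(t_{k+1})-y)$ and $\varphi(x)=e^{-2|x|^2}a(1,y)/a(1,y+2^{-k}x)$. By Lemma \ref{lm:h}(i), $\varphi$ is bounded below and is bounded in $C^3$ on the unit ball. The third derivatives of $e^{p\cdot x}\varphi(x)$ on $\{|x|\le1/2\}$ are therefore at most $C(1+|p|)^3e^{|p|/2}$, while its average over the unit ball is at least $C^{-1}e^{3|p|/4}$. This proves \eqref{eq:harnack}.

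Let $(y,v)\in\cD_{1/12}$ and $j=j(y)$. Let $J\ge j$ be the largest integer with $6|v|\le2^{-J}$. With $j$ and $J$ held fixed, apply $\Delta_v^3$ to
\[
\nu=\rho^j+\sum_{k=j}^J(\rho^{k+1}-\rho^k)+(\nu-\rho^{J+1}).
\]
The $k$th term of the sum becomes $E[\Delta_v^3q_{k+1}(y)(\delta_{\zeta_{k+1}}-\delta_{\zeta_k})]$. Since $[\delta_z-\delta_{z'}]_{\delta_z+\delta_{z'}}\le|z-z'|^2$, \eqref{eq:sub} and \eqref{eq:harnack} bound this term by $\eps_kA_ke_k(y)$, with the reservoir $\eps_kA_k(\rho^k+\rho^{k+1})(y)$. By \eqref{eq:change} and $e_{k+1}\le e_k$,
\[
[\Delta_v^3(\rho^{k+1}-\rho^k)_y]_{2\eps_kA_k\nu(y)}\le6\eps_kA_ke_k(y).
\]
Since $E[\Delta_v^3q_{j+1}(y)]=0$, the same argument applies to the pair $(\zeta_j,0)$ and gives
\[
[\Delta_v^3\rho_y^j]_{2\eps_jA_j\nu(y)}\le C\eps_jA_j(e_j+M)(y).
\]
For the last term we use no cancellation:
\[
[\Delta_v^3(\nu-\rho^{J+1})_y]_{6\sum_{i=0}^3\nu_{y+iv}}\le C\sum_{i=0}^3e_J(y+iv).
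\]
These reservoirs add up to at most $L\Lambda(y,v)$, because
\[
\sum_{k=j}^J\eps_k2^{km}1_{\{|x|\le2^{-k}\}}\le C\kappa(v,x)1_{\{|x|\le\ell(y)\}}.
\]
Add the three estimates by \eqref{eq:sub} and integrate. Both $\int_{6|v|\le2^{-k}}\eps_k|v|^{-m-2}dv$ and $\int_{\{J=k\}}|v|^{-m-2}dv$ are at most $C4^k$. The result is therefore at most $C\sum_k4^k\int e_kw\,dy+C\cM$, and \eqref{eq:hardy} finishes the proof.
\end{proof}

For the rest of this section, suppose that $\cE:=V_2+\cB+\cM<\infty$. When $L=3$ we have $\Gamma\le4b$, so Lemma \ref{lm:core} gives, for each fixed $c$,
\begin{equation}\label{eq:Db}
\int_{\cD_c}(D+b)\,d\fm\le C\cE.
\end{equation}
We use three terms for sequences indexed by $k\ge1$.
\begin{itemize}
\item Functions $\phi_k\ge0$ are \emph{summable} if $\sum_k4^k\int\phi_kw\,dy\le C\cE$.
\item Signed measures $\xi_k(y)$ of mass zero are \emph{negligible} if $[\xi_k(y)]_{C\nu_y}$ is summable.
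\item Signed kernels $\theta_k(y,dx)$ on $\R^m$ are \emph{local} if
\begin{equation}\label{eq:local}
|\theta_k|(y,dx)\le C\bigl\{\delta_y(dx)+g_{C4^{-k}}(x-y)1_{\{|x-y|\le C\ell(y)\}}dx\bigr\}.
\end{equation}
\end{itemize}
We add ``on $\Omega_k$'' if the property holds after multiplication by $1_{\Omega_k}(y)$, and we write $\theta_k\xi(y):=\int\xi(x)\theta_k(y,dx)$.

Local kernels are stable under composition and preserve summability. Since $\sum_k4^kg_{C4^{-k}}(v)\le C|v|^{-m-2}$, \eqref{eq:Db} shows that, for local kernels,
\begin{equation}\label{eq:Dsum}
\int D(y,x-y)|\theta_k|(y,dx)\quad\hbox{is summable}.
\end{equation}
By \eqref{eq:change}, $[\xi]_{4L\nu_y}\le2[\xi]_{L\nu_x}+2LD(y,x-y)$. Together with \eqref{eq:sub} and \eqref{eq:Dsum}, this shows that \emph{local kernels preserve negligibility}. So do finite linear combinations and shifts of the index.

The last lemma adapts the usual proof that Besov spaces are characterized by differences (see e.g.\ \cite{Tr}).

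\begin{lemma}\label{lm:mom}
Let $\theta_k$ be local kernels of total mass zero that vanish for $y\notin\Omega_k$. Suppose that
\begin{equation}\label{eq:mom}
\Bigl|\int(x-y)^{\otimes l}\theta_k(y,dx)\Bigr|\le C8^{-k}\ell(y)^{l-3},\qquad l=1,2.
\end{equation}
Then $\theta_k\nu(y):=\int\nu_x\theta_k(y,dx)$ is negligible.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth probability density supported in the unit ball, and put
\[
P_i\phi:=\phi+\int\Delta^3_{2^{-i}v}\phi\,\chi(v)dv,\qquad\xi_i:=P_i\nu-\nu.
\]
Then $P_i$ is convolution with $\psi_i:=2^{im}\psi(2^i\cdot)$, for a smooth $\psi$ supported in $\{|x|\le3\}$. We have
\[
[\Delta_v^3\nu_y]_{32\nu_y}\le4b(y,v)+3\sum_{l=1}^3D(y,lv).
\]
By \eqref{eq:sub} and \eqref{eq:Db}, $\xi_i$ is therefore negligible on $\Omega_{i+p}$, for every fixed $p$.

Let $i\le k$ and $y\in\Omega_i$. The kernel $\theta_kP_i(y,\cdot)$ is supported within distance $C\ell(y)$ of $y$, hence in $\Omega_{i+p}$ for a fixed $p$. Its density at $x'$ is $\int\psi_i(x-x')\theta_k(y,dx)$. Expand $\psi_i(x-x')$ to second order at $x=y$. By \eqref{eq:mom} and $2^{-i}\le\ell(y)$, the Taylor polynomial contributes at most $C8^{i-k}2^{im}1_{\{|x'-y|\le3\cdot2^{-i}\}}$. The remainder contributes at most
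\[
C2^{i(m+3)}\int|x-y|^31_{\{|x'-y|\le3\cdot2^{-i}+|x-y|\}}|\theta_k|(y,dx).
\]
Hence
\begin{equation}\label{eq:taylor}
|\theta_kP_i|(y,dx')\le C8^{i-k}g_{C4^{-i}}(x'-y)1_{\{|x'-y|\le C\ell(y)\}}dx'.
\end{equation}
For $y\in\Omega_k$, fix $j=j(y)$ and apply $\theta_k(y,\cdot)$ to the identity
\[
\nu=P_j^2\nu+\sum_{i=j}^{k-1}(P_{i+1}+P_i)(\xi_{i+1}-\xi_i)-(P_k+I)\xi_k.
\]
The last term gives a negligible sequence, since $\theta_k(P_k+I)$ is local. For the sum, \eqref{eq:taylor} and the argument after \eqref{eq:Dsum} bound $[\,\cdot\,]_{C\nu_y}$ by $\sum_{i\le k}8^{i-k}\phi_i(y)$, where $\phi_i$ is summable and does not depend on $k$. This bound is summable, because $\sum_{k\ge i}4^k8^{i-k}=2\cdot4^i$.

Finally, $\theta_kP_j^2(y,\cdot)$ has mass zero, and has a density bounded by $C8^{j-k}2^{jm}$ that is supported in a ball of radius $C\ell(y)$ about $y$. Since $[\nu_x-\nu_y]_{2\nu_y}\le4(M(x)+M(y))$, the contribution of the first term, summed over $k$ and integrated, is at most $C\int4^{j(y)}Mw\,dy\le C\cM$.
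\end{proof}

\section{Proof of main results}\label{sec:4}

The lower bound in Theorem \ref{thm} follows from Lemmas \ref{lm:core} and \ref{lm:nec}. For the upper bound we construct a control. Between times $t_k$ and $1$, the motion of $Y$ blurs the conditional distribution of $Z$ given $Y$. We should therefore aim at a sharpened version of $\nu_y$ at time $t_k$. Linear sharpening gives a signed measure, but Lemma \ref{lm:core} lets us replace it by a nearby probability measure. Lemma \ref{lm:mom} then shows that passing from each of these measures to the next has finite total cost.

\begin{proof}[Proof of Proposition \ref{pp}]
Let $\mathbb W$ be Wiener measure on $C([0,1];\R^{m+n})$ started from $\mu$. Let $\mathcal C$ be the set of laws $P$ on this space, with endpoint marginals $\mu,\nu$, under which $Y$ has law $Q$ and
\begin{equation}\label{eq:imm}
E^P[\phi(Y)\mid(Y,Z)|_{[0,t]}]=E^Q[\phi(Y)\mid Y|_{[0,t]}]
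\end{equation}
for all $t>0$ and all bounded measurable $\phi$. This set is convex and closed in total variation.

By \eqref{eq:markov} and Girsanov's theorem, the law $P$ of an admissible process belongs to $\mathcal C$ and satisfies $H(P\parallel\mathbb W)\le V_1+\frac12E\int|u|^2dt$. Conversely, let $P\in\mathcal C$ have finite entropy. Then the canonical process has a drift, and $H(P\parallel\mathbb W)$ is half its expected squared $L^2$ norm (see \cite{F88}). By \eqref{eq:imm}, $B_1$ remains a martingale in the joint filtration, so the first component of this drift is $\nabla\log h$. The canonical process is thus admissible, and
\[
V_1+V^{KR}=\inf_{P\in\mathcal C}H(P\parallel\mathbb W).
\]
A finite infimum of relative entropy over a convex set that is closed in total variation is attained at exactly one point \cite[Theorem 2.1]{Cs}. This proves the last assertion.

Let $t\downarrow0$ in \eqref{eq:imm}. By Blumenthal's zero--one law, $Y$ and $Z(0)$ are conditionally independent given $Y(0)$. Hence the endpoint law of any $P\in\mathcal C$ is a competitor in \eqref{eq:V2}. For every competitor $\pi$, the chain rule, Jensen's inequality and $g_1\le1$ give
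\[
V_1+H(\pi\parallel\bar\pi\,g_1(z-z_0)dz)=H(\pi\parallel\mathbb W_{01})\ge\cS(\nu),
\]
where $\mathbb W_{01}$ is the endpoint law of $\mathbb W$. Taking marginals does not increase relative entropy, so $\cS(\nu)-V_1\le V_2\le V^{KR}$. If $\cS(\nu)<\infty$, then $\pi=\bar\pi\,\nu_y(dz)$ has the finite cost $\cS(\nu)-\cS(\nu_1)-\int\log g_1(z-z_0)d\pi$, as in \cite[Example 2.1]{MF}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Lemmas \ref{lm:core} and \ref{lm:nec} give $\cB\le C(V^{KR}+\cM)$. In view of Proposition \ref{pp}, it remains to prove that $V^{KR}\le C\cE$ when $\cE<\infty$.

\medskip\noindent\emph{Step 1: intermediate targets.}
Let $s(y):=\nabla\log a(1,y)$. For $y\in\Omega_k$, let $H_k(y,\cdot)$ be the uniform distribution on the ball with center $y+4^{1-k}s(y)$ and radius $2^{1-k}\sqrt{m+2}$. Its covariance is $4^{1-k}I$. Since $|s|\le C/\ell$, the kernels $H_k$ and
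\[
R_k:=\tfrac54I-\tfrac14H_k
\]
are local on $\Omega_k$. Choose a probability measure $\sigma_k(y)\le4\nu_y$ with
\[
W_2^2(H_k\nu(y),\sigma_k(y))=T(H_k\nu(y),4\nu_y)=:T_k(y).
\]
By \eqref{eq:Dsum}, $T_k$ is summable on $\Omega_k$. For $k\ge0$, define probability measures
\[
\beta_k(y):=
\begin{cases}
\frac54\nu_y-\frac14\sigma_k(y),&k\ge k_0,\ y\in\Omega_k,\\
\delta_0,&\hbox{otherwise}.
\end{cases}
\]
In Steps 1--3 we consider only $k\ge k_0$. On $\Omega_k$,
\begin{equation}\label{eq:beta}
\tfrac14\nu_y\le\beta_k(y)\le\tfrac54\nu_y.
\end{equation}
Moreover, $\beta_k-R_k\nu$ is negligible there, since $[H_k\nu-\sigma_k]_{8\nu_y}\le2T_k$.

\medskip\noindent\emph{Step 2: the motion of $Y$.}
Let $K_k(y,\cdot)$ be the law of $Y(t_{k-1})$ given $Y(t_k)=y$. We prove that
\begin{equation}\label{eq:step2}
\sum_{k>k_0}4^kE\bigl[W_2^2(K_k\beta_{k-1},\beta_k)(Y(t_k))\bigr]\le C\cE.
\end{equation}
For $y\in\Omega_{k-2}$, obtain $\tilde K_k(y,\cdot)$ from $K_k(y,\cdot)$ by moving the mass of $\{x:|x-y|>\ell(y)\}$ to $y$. This kernel is supported in $\Omega_{k-1}$, and it is local by Lemma \ref{lm:h}(ii). Since $K_k(y,dx)=a(t_{k-1},x)g_{\tau_k}(y-x)dx/a(t_k,y)$,
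\[
\int(x-y)K_k(y,dx)=\tau_k\frac{\nabla a}a,\qquad
\int(x-y)^{\otimes2}K_k(y,dx)=\tau_kI+\tau_k^2\frac{\nabla^2a}a,
\]
with $a$ evaluated at $(t_k,y)$. By Lemma \ref{lm:h}, up to errors of the size allowed in \eqref{eq:mom}, the first two moments of $x-y$ under $\tilde K_k$, $R_{k-1}$ and $R_k$ are
\[
3,\quad-4\quad\hbox{and}\quad-1\qquad\hbox{times}\qquad4^{-k}(s(y),I),
\]
respectively. In the composition $\tilde K_kR_{k-1}$ these moments add, up to errors of the same size, because $|s|\le C\ell^{-1}$, $|\nabla s|\le C\ell^{-2}$ and $\int|x-y|\tilde K_k(y,dx)\le C2^{-k}$. Thus Lemma \ref{lm:mom} applies to $\theta_k:=1_{\Omega_{k-2}}(\tilde K_kR_{k-1}-R_k)$. Consequently
\[
\tilde K_k\beta_{k-1}-\beta_k=\theta_k\nu+\tilde K_k(\beta_{k-1}-R_{k-1}\nu)-(\beta_k-R_k\nu)
\]
is negligible on $\Omega_{k-2}$. By \eqref{eq:beta} and Lemma \ref{lm:T}(ii), $W_2^2(\tilde K_k\beta_{k-1},\beta_k)$ is summable there. The density of $Y(t_k)$ is at most $Cw$ on this set, so this part contributes at most $C\cE$ to \eqref{eq:step2}.

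It remains to account for the truncation and for $y\notin\Omega_{k-2}$. Let $O_k$ be the event that $Y(t_k)\notin\Omega_{k-2}$ or $|Y(t_k)-Y(t_{k-1})|>\ell(Y(t_k))$. Bounding transport costs by second moments and using \eqref{eq:beta}, we see that the remaining contribution is at most
\begin{equation}\label{eq:crude}
C\sum_{k>k_0}4^k\sum_{i=k-1}^kE\bigl[(M1_{\Omega_i})(Y(t_i));O_k\bigr].
\end{equation}
For $i\in\{k-1,k\}$ and $y\in\Omega_i$, we have $P(O_k\mid Y(t_i)=y)\le C8^{-k}\ell(y)^{-3}$. This is trivial if $y\notin\Omega_{k-3}$. Otherwise $O_k$ forces $|Y(t_k)-Y(t_{k-1})|>\ell(y)/2$, and Lemma \ref{lm:h}(ii) applies. Summing over the $k$ with $2^{-k}\le\ell(y)$ bounds \eqref{eq:crude} by $C\int\ell^{-2}Mw\,dy\le C\cM$. This proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: the noise in $Z$.}
Let $N_k(\beta):=W_2^2(\beta*g_{\tau_k},\beta)$. We prove that
\begin{equation}\label{eq:step3}
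\sum_{k>k_0}4^kE\bigl[N_k(\beta_k(Y(t_k)))\bigr]\le C\cE.
\end{equation}
Let $\mathcal I$ denote Fisher information. The curve $t\mapsto\beta*g_t$ has $W_2$-speed at most $\frac12\mathcal I(\beta*g_t)^{1/2}$, and $\frac d{dt}\cS(\beta*g_t)=-\frac12\mathcal I(\beta*g_t)$ (see \cite{AGS}). By Hardy's inequality,
\[
\sum_{k\ge1}4^kN_k(\nu_y)\le C\{\cS(\nu_y)-\cS(\nu_y*g_1)\}.
\]
Here $\cS(\nu_y*g_1)\ge-CM(y)$, and $\int\cS(\nu_y)d\nu_1=\cS(\nu)-\cS(\nu_1)\le V_2+C$ by Proposition \ref{pp}. So $N_k(\nu_y)$ is summable. By the triangle inequality and convexity,
\[
N_k(\sigma_k(y))\le8T_k(y)+2\int N_k(\nu_x)H_k(y,dx),
\]
which is summable on $\Omega_k$.

If $\sigma\le4\nu_y$, then $[\sigma*g_{\tau_k}-\sigma]_{8\nu_y}\le2N_k(\sigma)$. Apply this to $\nu_y$ and to $\sigma_k(y)$. It follows that $\beta_k*g_{\tau_k}-\beta_k$ is negligible on $\Omega_k$, so $N_k(\beta_k)$ is summable there by \eqref{eq:beta} and Lemma \ref{lm:T}(ii). Outside $\Omega_k$ we have $N_k(\beta_k)=n\tau_k$, and $P(Y(t_k)\notin\Omega_k)\le C4^{-k}$ by Chebyshev's inequality. This proves \eqref{eq:step3}.

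\medskip\noindent\emph{Step 4: the control.}
Take $Y$ with law $Q$, a Brownian motion $B_2$, and a sequence of uniform random variables, all independent. Include the uniform variables in $\mathcal F_0$. Use $Y(0)$ and the first of them to define $Z(0)$ so that $(Y(0),Z(0))$ has law $\mu$.

Suppose that $Z$ is defined up to time $t_k$, and let $\alpha_k(y)$ be the law of $Z(t_k)$ given $Y(t_k)=y$. Choose $\zeta_k$, as a function of $(Y(t_k),Z(t_k))$ and a new uniform variable, so that given $Y(t_k)=y$ the pair $(Z(t_k),\zeta_k)$ is an optimal coupling of $\alpha_k(y)$ and $\beta_k(y)$. Set
\[
u(t):=\frac{\zeta_k-Z(t_k)}{\tau_{k+1}},\qquad t_k\le t<t_{k+1}.
\]
Then $Z(t_{k+1})=\zeta_k+B_2(t_{k+1})-B_2(t_k)$. The Markov property of $Y$ gives $\alpha_{k+1}=(K_{k+1}\beta_k)*g_{\tau_{k+1}}$. Hence
\[
W_2^2(\alpha_k,\beta_k)\le2W_2^2(K_k\beta_{k-1},\beta_k)+2N_k(\beta_k),\qquad k\ge1.
\]
Bound the terms with $k\le k_0$ by second moments, and the others by \eqref{eq:step2} and \eqref{eq:step3}. We obtain
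\[
E\int_0^1|u|^2dt=\sum_{k\ge0}\frac1{\tau_{k+1}}E\bigl[W_2^2(\alpha_k,\beta_k)(Y(t_k))\bigr]\le C\cE.
\]
In particular, $Z$ extends continuously to $t=1$, and $\zeta_k\to Z(1)$ a.s.

Let $\psi$ be bounded and Lipschitz on $\R^n$. The Lebesgue differentiation theorem and the summability of $T_k$ show that $\int\psi\,d\beta_k(y)\to\int\psi\,d\nu_y$ in $L^1_{\rm loc}(dy)$. The laws of $Y(t_k)$ converge weakly to $\nu_1$, and on each compact set their densities are uniformly bounded for large $k$. Therefore, for $\phi\in C_c(\R^m)$,
\[
E[\phi(Y(1))\psi(Z(1))]=\lim_{k\to\infty}E[\phi(Y(t_k))\psi(\zeta_k)]=\int\phi(y)\psi(z)\nu(dy\,dz).
\]
Thus $(Y,Z)$ is admissible, and $V^{KR}\le C\cE$.
\end{proof}

\appendix
\section{Proofs of Examples \ref{ex1}--\ref{ex3} and Lemma \ref{lm:h}}

In all three examples $\cS(\nu)<\infty$, so only $\cB$ has to be examined. We write $\asymp$ for comparability up to constants, which in the examples may depend on $\nu$.

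\begin{proof}[Proof of Example \ref{ex1}]
Let $F,G$ be distribution functions on $[0,1]$ whose densities lie between the given constants. Then $|F^{-1}(G(z))-z|\asymp|F(z)-G(z)|$, so their squared Wasserstein distance is comparable to $\int_0^1|F-G|^2dz$. Hence $b(y,v)\asymp\int_0^1|\Delta_v^3F(z|y)|^2dz$.

On a ball, $H^1=B^1_{2,2}$ is characterized by third differences \cite[section 1.11]{Tr}. After scaling, this says that for $0\le\phi\le1$ and a ball $O$ of radius $r$,
\[
r^{m-2}+\int_O|\nabla\phi|^2dy\asymp r^{m-2}+\iint_{y,\,y+3v\in O}|\Delta_v^3\phi(y)|^2\frac{dy\,dv}{|v|^{m+2}},
\]
where the left side is infinite if $\phi\notin H^1(O)$. Take balls with centers $y_i$ and radii $\ell(y_i)$ that have bounded overlap and whose concentric halves cover $\R^m$. Multiply by $w(y_i)$ and sum. Differences with $|v|\asymp\ell(y)$ contribute a bounded amount, as in \eqref{eq:shell}, so
\[
1+\int|\nabla\phi|^2w\,dy\asymp1+\int_{\cD_1}|\Delta_v^3\phi|^2d\fm.
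\]
Apply this to $\phi=F(z|\cdot)$ and integrate in $z$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex2}]
Let $\eta_r:=(1-r)\eta_0+r\eta_1$. We have $b(y,v)=W_2^2(\eta_r,\eta_{r'})$ with $r,r'\in[1/4,3/4]$ and $t:=|r-r'|=|\Delta_v^3p(y)|/4$. It suffices to show that $W_2^2(\eta_r,\eta_{r'})\asymp t^q$.

In case (ii), mass $t$ must pass from one support to the other, and all other mass can stay in place. This gives the claim.

In case (i), the quantile function of $\eta_r$ at $x$ equals $((x-1+r)/r)^{1/\gamma}$ for $x\ge1-r$, and $-((1-r-x)/(1-r))^{1/\gamma}$ otherwise. Put $s=|x-1+r|$. The two quantile functions differ by at most $Ct^{1/\gamma}$ if $s\le2t$, and by at most $Cts^{1/\gamma-1}$ if $s>2t$. Hence
\[
W_2^2(\eta_r,\eta_{r'})\le Ct^{1+2/\gamma}+Ct^2\int_t^1s^{2/\gamma-2}ds\le Ct^q.
\]
Between $1-r$ and $1-r'$ they have opposite signs, which gives the lower bound $C^{-1}t^{1+2/\gamma}$. Comparing the means gives the lower bound $C^{-1}t^2$.
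\end{proof}

\begin{proof}[Proof of Example \ref{ex3}]
On a compact set, $W_2^2$ is bounded by a multiple of the total variation distance. Under the H\"older assumption, $b(y,v)\le C|v|^{2+\eps}$, so $\cB<\infty$.

For the second assertion, use Example \ref{ex2}(ii) with $m=n=1$ and smooth densities $\eta_0,\eta_1$. By Banach's theorem on lacunary coefficients \cite[Chapter XII, section 7]{Zy}, any square summable sequence occurs as the Fourier coefficients, at the frequencies $2^k$, of a real continuous $2\pi$-periodic function. Choose the sequence $1/k$, subtract the mean, integrate twice and rescale. We obtain a periodic $p\in C^2$, with values in $[1/4,3/4]$, such that $|\hat p(2^k)|=c4^{-k}/k$ for some $c>0$. For $2^{-k}\le v\le2^{1-k}$,
\[
\int_0^{2\pi}|\Delta_v^3p|dy\ge2\pi|e^{i2^kv}-1|^3|\hat p(2^k)|\ge\frac{4^{-k}}{Ck}.
\]
Thus the integral in \eqref{eq:besov} diverges, because $\sum1/k$ does. Proposition \ref{pp} gives $V_2<\infty$.
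\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:h}]
(i) The function $\Phi(y):=\log a(1,y)+|y|^2/2$ is the logarithm of a Laplace transform. It is convex and finite a.e., hence finite and smooth everywhere (compare \cite[Lemma 3.1]{MF}). Since $\nabla\Phi(y)=E[Y(0)\mid Y(1)=y]$, (A0) and Jensen's inequality give $\int e^{c|\nabla\Phi|^2}f\,dy<\infty$. On the unit ball about $y$ we have $f\ge e^{-C/\ell(y)^2}$. By Jensen's inequality again, the average of $|\nabla\Phi|$ over this ball is at most $C/\ell(y)$. Convexity gives $(\nabla\Phi(y)\cdot v)^+\le|\nabla\Phi(y+v)|$ for $|v|\le1$. Averaging in $v$ yields $|\nabla\Phi(y)|\le C/\ell(y)$.

Let $\pi_{t,y}(dx)$ be the probability measure proportional to $g_t(y-x)\mu_1(dx)/h(0,x)$. For $|v|\le\ell(y)$,
\[
\int e^{v\cdot x}\pi_{1,y}(dx)=e^{\Phi(y+v)-\Phi(y)}\le C.
\]
Hence $\int|x-y|^l\pi_{1,y}(dx)\le C\ell(y)^{-l}$ for $l\le3$. The same bound holds for $\pi_{t,y}$ with $t<1$, because $d\pi_{t,y}/d\pi_{1,y}$ is a decreasing function of $|x-y|$. Differentiating under the integral that defines $a$ proves (i).

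(ii) Put $\psi_y(x):=|x|/\ell(y)+|x|^2$. By (i) and (A1), each of the functions $\phi=a(t,\cdot)$, $t\ge1/2$, and $\phi=h_1=f/a(1,\cdot)$ satisfies
\[
|\log\phi(y+x)-\log\phi(y)|\le C(1+\psi_y(x)).
\]
Let $y\in\Omega_k$. For each fixed $C$ and all large $k$, uniformly in such $y$, we have $e^{C\psi_y}g_\tau\le C'g_{2\tau}$ for $0<\tau\le\tau_k$. Since $\psi_y(x+x')\le2\psi_y(x)+2\psi_y(x')$, it follows that
\[
h(t,y+x)\le Ce^{C\psi_y(x)}h_1(y),\qquad h(t,y)\ge C^{-1}h_1(y),\qquad t_k\le t<1.
\]
By (i), $a(t,y)\asymp a(1,y)$ for $t\ge t_{k-1}$. The three densities in the statement are
\[
a(t_k,y)h(t_k,y),\qquad
g_{\tau_k}(x)\frac{a(t_{k-1},y+x)}{a(t_k,y)},\qquad
g_{\tau_{k+1}}(x)\frac{h(t_{k+1},y+x)}{h(t_k,y)},
\]
the last two being evaluated at $y+x$. The bounds above prove (ii).
\end{proof}

\end{document}
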